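# From Compact Fourier Spectra Back to Tree Ensembles: An Approximate Converse under Random Codings of Features with Four or More Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

To compute the Fourier spectrum of a categorical model, one must first number the values of each feature. A small ensemble of decision trees has a compact spectrum however this is done. This paper asks whether anything else does. Suppose that every feature has at least four values, and that the magnitudes of the Fourier coefficients of a function sum to at most $M\ge1$ for at least an $\eta$ fraction of all numberings. We prove that, for $0<\delta\le1/2$, the function is within $\delta$ at every point of a tree ensemble of total leaf weight $(M/\eta\delta)^{O(1)}$. The bound depends on neither the number of features nor their cardinalities. A classifier whose class indicators satisfy the hypothesis is exactly a small weighted vote of trees. It also agrees with one tree of polylogarithmic depth on most of the domain. The theorem fails for features with two or three values, and it fails in the Walsh basis. The results are structural, and we claim no efficient algorithm.

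## 1 Introduction

An ensemble learned from a data stream grows with every block of data. Park and Kargupta [12] proposed to store such an ensemble as a single Fourier spectrum and to build a decision tree from that spectrum when one is needed. Their approach rests on the compactness of the spectra of trees.

Compactness alone does not make a function tree-like. The indicator of $x_1+\dots+x_\ell\equiv0\pmod 4$ has four non-zero coefficients, yet every ensemble that computes it is exponentially large. For this reason, the known structure theorems for compact spectra are stated in terms of linear equations.

The setting of [12], however, has a special property. Its features are symbolic, and the numbers that replace the symbols are arbitrary. We call a choice of these numbers a *coding*. Recoding turns a tree into a tree of the same shape, but it usually destroys a linear equation. This suggests the following question.

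*If the spectrum of a function is compact for a typical coding, must the function be close to a small tree ensemble?*

This paper shows that the answer is yes when every feature has at least four values, which is the cardinality used in the experiments of [12]. The approximation holds at every point, and the loss is polynomial with an absolute exponent. With two or three values per feature the answer is no.

Section 2 discusses earlier work. Section 3 gives the definitions and states the main theorem. Section 4 proves an inequality for randomly coded features. Section 5 uses it to construct the ensemble and treats classifiers with several classes. Section 6 examines the limits of the theorem, and Section 7 concludes.

## 2 Compact Spectra: Prior Related Works

### 2.1 Structure under a Fixed Coding

The *spectral norm* of a function is the sum of the magnitudes of its Fourier coefficients. Kushilevitz and Mansour [7] bounded the spectral norm of a Boolean tree by its size. In the converse direction, Green and Sanders [6] wrote every Boolean function of spectral norm $M$ on $\mathbb F_2^\ell$ as a signed sum of a bounded number of subgroup indicators. Sanders [13] obtained $\exp(M^{4+o(1)})$ cosets in any finite abelian group. Shpilka, Tal and Volk [15] showed that a Boolean function of norm $M$ on $\mathbb F_2^\ell$ agrees, outside an $\varepsilon$ fraction of inputs, with a *parity* decision tree of depth $O(M^2+\log(1/\varepsilon))$.

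These theorems assume compactness under one coding, so their conclusions must allow tests on linear forms in many features. We assume compactness under many codings and obtain ordinary single-feature tests. We do not improve the fixed-coding bounds.

### 2.2 Changes of Variable and Rule Representations

Beurling and Helson [1] proved that only affine maps of the circle preserve the class of all absolutely convergent Fourier series. Sanders [14] gives a quantitative version. That work fixes the change of variable and lets the function vary. Here the function is fixed and the change of variable is random.

On the Boolean cube, our ensemble weight is the generalized-monomial weight studied by Chattopadhyay, Dahiya and Lovett [3]. Park and Kargupta [12] showed that the cyclic and Walsh bases place the same energy on each set of features. We know of no earlier structure theorem for the spectral norm under random codings.

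We use one external result about polynomials.

**Fact 1 (Nisan and Szegedy [11])** *Suppose $u:\{0,1\}^n\to\{0,1\}$ differs by less than $1/3$, at every point, from a real polynomial of degree at most $t$. Then every point has at most $6t^2$ neighbors at which $u$ takes the other value.*

## 3 Codings, Ensembles and the Fourier Domain

### 3.1 Ensembles as Weighted Sums of Schemata

Feature $x_i$ takes values in a set $\Sigma_i$ of $\lambda_i$ symbols, and the domain is $\Lambda=\prod_{i=1}^{\ell}\Sigma_i$. For a set $S$ of features, put $\Lambda_S=\prod_{i\in S}\Sigma_i$. As in [12], a node that tests $x_i$ has one child for each symbol.

A *schema* $\mathbf h$ is a subset of $\Lambda$ obtained by fixing some features, and its *order* is the number of fixed features. We call its indicator $1_{\mathbf h}$ a *rule*. A rule is a tree with one non-zero leaf, and a tree is a weighted sum of rules. An *ensemble*, meaning a linear combination of trees, is therefore a sum $g=\sum_{\mathbf h}\alpha_{\mathbf h}1_{\mathbf h}$. Its *weight* is $\sum|\alpha_{\mathbf h}|$. We write $W(g)$ for the least weight of an ensemble equal to $g$. An average of any number of $0/1$-valued trees, each with at most $s$ leaves, has weight at most $s$.

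### 3.2 The Spectrum under a Coding

A *coding* $\kappa$ consists of bijections $\kappa_i:\Sigma_i\to\mathbb Z_{\lambda_i}$. A random coding chooses these independently and uniformly. With $\omega_i=\exp(2\pi\sqrt{-1}/\lambda_i)$, define for $f:\Lambda\to\mathbb C$

$$\psi^\kappa_{\mathbf j}(x)=\prod_i\omega_i^{\,j_i\kappa_i(x_i)},\qquad w^\kappa_{\mathbf j}(f)=\frac1{|\Lambda|}\sum_x f(x)\psi^\kappa_{\mathbf j}(x),\qquad \|f\|_\kappa=\sum_{\mathbf j}|w^\kappa_{\mathbf j}(f)|.$$

**Lemma 1** *For every real $f$ and every coding, $\|f\|_\infty\le\|f\|_\kappa\le W(f)$.*

**Proof:** The first inequality follows from Fourier inversion. The second is the argument of [7]. The indicator $1_b$ of a symbol $b\in\Sigma_i$ has $\lambda_i$ coefficients of magnitude $1/\lambda_i$. The norm is multiplicative over disjoint sets of features, so every rule has norm one. ■

Call a function on $\Lambda_S$ *pure* if its sum over any one feature is zero. Every $f$ has an Efron–Stein decomposition [5] into pure components,

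$$f=\sum_S f_S,\qquad f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f,$$

where $E_i$ averages over $x_i$. This decomposition does not involve the coding. Under any coding, $f_S$ consists of the Fourier terms whose index $\mathbf j$ is non-zero exactly on $S$. Hence $\|f\|_\kappa=\sum_S\|f_S\|_\kappa$.

### 3.3 Compactness under a Random Coding

For a non-negative random variable $X$ on a finite probability space, let $H(X)=(\mathbb E X^{-1})^{-1}$ be its harmonic mean, with $H(X)=0$ if $X$ can vanish. This mean is monotone and homogeneous. Over two independent choices, it can be taken one choice at a time.

**Lemma 2** $H(X+Y)\ge H(X)+H(Y)$.

**Proof:** By the Cauchy–Schwarz inequality, $H(X)=\min\{\mathbb E[u^2X]:\mathbb Eu=1\}$. A minimum of linear functions is superadditive. ■

Define
$$N(f)=H(\|f\|_\kappa),$$
where $\kappa$ is a random coding. A modest fraction of good codings is enough to make $N$ small: if $\|f\|_\kappa\le M$ for an $\eta$ fraction of codings, then $N(f)\le M/\eta$. We never assume a triangle inequality for $N$. Lemma 2 gives

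$$\sum_S N(f_S)\le N(f).\tag{1}$$

By Lemma 1, $N(f)\le W(f)$. The main result is an approximate converse.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose $\lambda_i\ge4$ for all $i$. For every $f:\Lambda\to\mathbb R$ and $0<\varepsilon\le1/2$, there is an ensemble $g$ with*
$$\|f-g\|_\infty\le\varepsilon N(f)\qquad\text{and}\qquad W(g)\le\varepsilon^{-C}N(f).$$

Taking $\varepsilon=\eta\delta/M$ gives the statement in the abstract. The next two sections prove the theorem.

## 4 The Spectral Norm of Randomly Coded Features

From here through Section 5, all cardinalities are at least four, and $c=10^{-8}$.

### 4.1 A Single Feature

Consider one feature with alphabet $\Sigma$, cardinality $\lambda$ and root of unity $\omega$. Let $g:\Sigma\to\mathbb C$ have sum zero. Put

$$\|g\|^2=\sum_b|g(b)|^2,\qquad U_j(g)=\sum_b g(b)\,\omega^{j\kappa(b)}.$$

With $\mathbb E_j$ denoting the average over $j\in\mathbb Z_\lambda$, we have $\mathbb E_j|U_j|=\|g\|_\kappa$ and $\mathbb E_j|U_j|^2=\|g\|^2$. The next lemma uses the standard martingale for random permutations, which goes back to Maurey [8].

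**Lemma 3** *For every $j$, $\ \mathbb E_\kappa|U_j(g)|^4\le1024\,\|g\|^4$.*

**Proof:** We have $U_0=0$, so let $j\ne0$. Then $\mathbb E_\kappa U_j=0$. List the symbols $b_1,b_2,\dots$ in non-increasing order of $|g|$. Let $X_t$ be the expectation of $U_j$ given the codes of $b_1,\dots,b_t$.

Fix the first $t-1$ codes and consider two possible codes $y,y'$ for $b_t$. Exchanging $y$ and $y'$ matches the completions of the two choices. The exchange alters $U_j$ by $\pm(g(b_t)-g(b_s))(\omega^{jy}-\omega^{jy'})$ for some $s>t$. Therefore $|X_t-X_{t-1}|\le d_t:=4|g(b_t)|$.

The increments have conditional mean zero. Conditionally on the first $t-1$ codes,

$$\mathbb E|X_t|^4\le|X_{t-1}|^4+6|X_{t-1}|^2d_t^2+4|X_{t-1}|d_t^3+d_t^4\le|X_{t-1}|^4+8|X_{t-1}|^2d_t^2+3d_t^4 .$$

Let $V_t=\sum_{s\le t}d_s^2$. Since $\mathbb E|X_t|^2\le V_t$, induction gives $\mathbb E|X_t|^4\le4V_t^2$. Finally, $V_\lambda=16\|g\|^2$. ■

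For a symbol $a$, let $\rho_a$ be the function equal to $1$ at $a$ and to $-1/(\lambda-1)$ elsewhere. It has sum zero and has norm one under every coding. Put

$$R_ag=g-g(a)\rho_a .$$

This residual has sum zero and vanishes at $a$. It is therefore orthogonal to $\rho_a$, and

$$\|g\|^2=\tfrac{\lambda}{\lambda-1}|g(a)|^2+\|R_ag\|^2.\tag{2}$$

We always have $N(g)\ge|g(a)|$. The key observation is that near-equality forces $g$ to be close to a multiple of $\rho_a$.

**Lemma 4** *For every $g:\Sigma\to\mathbb C$ with sum zero and every $a\in\Sigma$,*

$$N(g)^2\ge\|g\|^2/1024,\tag{3}$$
$$N(g)^2\ge|g(a)|^2+c\,\|R_ag\|^2.\tag{4}$$

**Proof:** Assume $g\ne0$. We use Hölder's inequality in the form familiar from the proof of Khintchine's inequality,

$$(\mathbb E|Z|^2)^3\le(\mathbb E|Z|)^2\;\mathbb E|Z|^4.\tag{5}$$

For a fixed coding, it gives $\|g\|_\kappa^{-2}\le\|g\|^{-6}\,\mathbb E_j|U_j|^4$. By Jensen's inequality and Lemma 3,
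$$N(g)^{-2}\le\mathbb E_\kappa\|g\|_\kappa^{-2}\le1024\,\|g\|^{-2}.$$
This proves (3).

Let $G=R_ag$ and $s=\|G\|$. If $s=0$, then (4) is immediate. If $s^2\ge2048|g(a)|^2$, then (2) and (3) give $N(g)^2\ge s^2/1024\ge|g(a)|^2+s^2/2048$. After scaling, we may therefore assume that $g(a)=1$ and $0<s^2<2048$.

Adding a constant to all codes changes no coefficient's magnitude. We may thus take $\kappa$ uniform subject to $\kappa(a)=0$, and Lemma 3 still applies. Now $\mathbb E_jU_j(g)=g(a)=1$, and every $U_j(\rho_a)$ is real. Apply the triangle inequality to the plane vectors $(\operatorname{Re}U_j(g),|\operatorname{Im}U_j(g)|)$. This gives

$$\|g\|_\kappa^2\ge1+Y^2,\qquad\text{where } Y=\mathbb E_j|\operatorname{Im}U_j(G)|\le s.\tag{6}$$

To bound $Y$ from below, use $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$ to obtain

$$\mathbb E_j(\operatorname{Im}U_j(G))^2=\frac{s^2}2-\frac12\operatorname{Re}\sum_{b,b'\ne a}G(b)G(b')\,1[\kappa(b)+\kappa(b')=0].$$

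Recall that $\sum_{b\ne a}G(b)=0$.

- If $\lambda$ is even, the event in the sum has probability $1/(\lambda-1)$, both for $b=b'$ and for $b\ne b'$. The sum has expectation zero.
- If $\lambda$ is odd, the event has probability zero for $b=b'$ and $1/(\lambda-2)$ otherwise. The sum has expectation $-\sum_bG(b)^2/(\lambda-2)$. Since $\lambda\ge5$, this has magnitude at most $s^2/3$.

In both cases $\mathbb E_{\kappa,j}(\operatorname{Im}U_j(G))^2\ge s^2/3$. Applying (5) over the pair $(\kappa,j)$ and using Lemma 3,

$$\mathbb E_\kappa Y^2\ge(\mathbb E_\kappa Y)^2\ge\frac{(s^2/3)^3}{1024\,s^4}=\frac{s^2}{27648}.$$

Since $1+Y^2\le2049$, inequality (6) yields

$$N(g)^{-2}\le\mathbb E_\kappa\frac1{1+Y^2}\le1-\frac{\mathbb E_\kappa Y^2}{2049}\le1-cs^2 .$$

Hence $N(g)^2\ge1+cs^2$. ■

### 4.2 Passing to Many Features

Inequalities of this kind remain true, with the same constants, when the values of $g$ are replaced by functions of other features.

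**Lemma 5** *Let $L_1,\dots,L_q$ be linear functionals such that $N(g)^2\ge\sum_r|L_rg|^2$ for every $g:\Sigma_i\to\mathbb C$ with sum zero. Let $F$ be pure on $\Lambda_S$, where $i\in S$. Let $L_rF$ be the function on $\Lambda_{S\setminus\{i\}}$ obtained by applying $L_r$ in the variable $x_i$. Then*
$$N(F)^2\ge\sum_rN(L_rF)^2 .$$

**Proof:** Take $\gamma_r\ge0$ with $\sum\gamma_r^2=1$, so that $N(g)\ge\sum_r\gamma_r|L_rg|$. Let $F_b$ be the restriction of $F$ to $x_i=b$. Fix a coding $\kappa'$ of the other features, and put $g_{\mathbf j}(b)=w^{\kappa'}_{\mathbf j}(F_b)$. Each $g_{\mathbf j}$ has sum zero, and $\|F\|_{(\kappa_i,\kappa')}=\sum_{\mathbf j}\|g_{\mathbf j}\|_{\kappa_i}$. Taking the harmonic mean over $\kappa_i$ and using Lemma 2,

$$H_{\kappa_i}\big(\|F\|_{(\kappa_i,\kappa')}\big)\ge\sum_{\mathbf j}N(g_{\mathbf j})\ge\sum_r\gamma_r\sum_{\mathbf j}|L_rg_{\mathbf j}|=\sum_r\gamma_r\|L_rF\|_{\kappa'}.$$

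Take the harmonic mean over $\kappa'$ and use Lemma 2 again. The result is $N(F)\ge\sum_r\gamma_rN(L_rF)$. Maximize over $\gamma$. ■

For $b\ne a$, write $G_{a,b}=F_b+F_a/(\lambda_i-1)$. The functions $F_b$ and $G_{a,b}$ are pure on $\Lambda_{S\setminus\{i\}}$. Lemmas 4 and 5 give

$$c\sum_bN(F_b)^2\le N(F)^2,\tag{7}$$
$$N(F_a)^2+c\sum_{b\ne a}N(G_{a,b})^2\le N(F)^2\quad\text{for every }a.\tag{8}$$

The coefficient of $N(F_a)^2$ in (8) is exactly one. This allows the next section to pass through any number of features without accumulating a loss.

## 5 Construction of an Ensemble from a Compact Spectrum

### 5.1 Top-down Expansion into Atoms

An *atom* on $\Lambda_S$ is a product $\prod_{i\in S}u_i(x_i)$ in which each $u_i$ is either an indicator $1_b$ or a function $\rho_a$. Fix a constant $p>2$ with $(1-c/9)^{(p-2)/2}\le c$. Then also $3^{2-p}\le c$.

**Lemma 6** *Every real pure function $F$ is a finite real combination $\sum_t\alpha_tA_t$ of atoms such that*

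$$\sum_t|\alpha_t|^p\le N(F)^p\qquad\text{and}\qquad\sum_t|\alpha_t|^{1/2}|A_t(x)|\le N(F)^{1/2}\ \text{ for every }x.$$

**Proof:** We use induction on $|S|$. If $S$ is empty, then $F$ is a constant and $N(F)=|F|$. The case $F=0$ is also trivial. Otherwise, scale so that $N(F)=1$ and choose $i\in S$. By (8), every $N(F_b)$ is at most one.

*Case 1: some $a$ has $N(F_a)^2\ge1-c/9$.* Write

$$F=\rho_a(x_i)F_a+\sum_{b\ne a}1_b(x_i)\,G_{a,b},$$

and expand $F_a$ and each $G_{a,b}$ by induction. By (8), $N(G_{a,b})\le1/3$. The sum of $p$-th powers is therefore at most

$$N(F_a)^p+\sum_{b\ne a}N(G_{a,b})^p\le N(F_a)^2+3^{2-p}\sum_{b\ne a}N(G_{a,b})^2\le1 .$$

If $x_i=a$, the second sum is at most $N(F_a)^{1/2}\le1$. If $x_i=b\ne a$, it is at most

$$\frac{N(F_a)^{1/2}}{\lambda_i-1}+N(G_{a,b})^{1/2}\le\frac13+\frac1{\sqrt3}<1 .$$

*Case 2: there is no such $a$.* Write $F=\sum_b1_b(x_i)F_b$ and expand each $F_b$. By (7), the sum of $p$-th powers is at most

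$$\sum_bN(F_b)^p\le(1-c/9)^{(p-2)/2}\sum_bN(F_b)^2\le1 .$$

Only the branch $b=x_i$ contributes to the second sum, which is at most $N(F_b)^{1/2}\le1$. ■

The first bound limits the weight of the large terms. The second shows that the small terms cannot add up to much at any point.

### 5.2 Replacing Atoms by Trees

An atom can have exponentially large exact weight, as Section 6 shows. It can nevertheless be approximated cheaply, by Lagrange extrapolation from convex combinations of rules.

**Lemma 7** *For $0<\delta\le1/2$, every atom is within $\delta$, at every point, of an ensemble of weight at most $(2/\delta)^8$.*

**Proof:** Write the atom as $A=1_{\mathbf h}\prod_{i\in J}\rho_{a_i}(x_i)$, where $\mathbf h$ fixes no feature in $J$. Put $r_i=3/(\lambda_i-1)\le1$ and

$$A_z=1_{\mathbf h}\prod_{i\in J}\big(zr_i+(1-zr_i)1_{a_i}(x_i)\big).$$

Then $A=A_{-1/3}$. For $0\le z\le1$, expanding the product shows that $W(A_z)\le1$. For fixed $x$ we have $A_z(x)=\beta z^n$, where $0\le\beta\le1$ and $n$ counts the $i\in J$ with $x_i\ne a_i$.

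Take the nodes $z_k=k/(3m)$ for $0\le k\le m$. Let $\gamma_k$ be their Lagrange coefficients for evaluation at $-1/3$. Then

$$|\gamma_k|=\frac{\prod_{k'\ne k}(m+k')}{k!\,(m-k)!}\le\binom{2m}m\binom mk .$$

Hence $\sum_k\gamma_kA_{z_k}$ has weight at most $8^m$.

The interpolation of $z^n$ is exact when $n\le m$. When $n>m$, the remainder formula on $[-1/3,1/3]$ bounds the error by

$$\binom n{m+1}3^{-(n-m-1)}\cdot\prod_{k=0}^m\Big(\frac13+z_k\Big).$$

The first factor is at most its sum over all $n>m$, which equals $(3/2)^{m+2}$. The product is at most $2^{-(m+1)}$ by the inequality of arithmetic and geometric means. So the error is at most $\frac98(3/4)^m$.

Choose the least $m$ for which this is at most $\delta$. Then $(4/3)^m\le2/\delta$. Since $8<(4/3)^8$, the weight is at most $(2/\delta)^8$. ■

**Proof of Theorem 1:** First let $F$ be pure with $N(F)=1$, and expand it by Lemma 6. Put $\tau=(\varepsilon/2)^2$ and discard the terms with $|\alpha_t|\le\tau$. At any point, this changes the function by at most

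$$\sqrt\tau\,\sum_t|\alpha_t|^{1/2}|A_t(x)|\le\varepsilon/2 .$$

The remaining coefficients satisfy $\sum|\alpha_t|\le\tau^{1-p}$. Replace their atoms using Lemma 7 with $\delta=(\varepsilon/2)\tau^{p-1}$. This adds an error of at most $\varepsilon/2$. The resulting weight is at most

$$\tau^{1-p}(2/\delta)^8\le(2/\varepsilon)^{18p}\le\varepsilon^{-36p}.$$

For general $f$, apply this to each non-zero component $f_S/N(f_S)$, rescale, and add the results. By (1), the total error is at most $\varepsilon N(f)$ and the total weight is at most $\varepsilon^{-36p}N(f)$. ■

### 5.3 Extension to Multi-Class Classifiers

Following [12], represent a classifier $f:\Lambda\to\{1,\dots,k\}$ by its class indicators $f^{(1)},\dots,f^{(k)}$.

**Theorem 2** *Suppose all $\lambda_i\ge4$, and $\sum_r\|f^{(r)}\|_\kappa\le M$ for at least an $\eta$ fraction of codings.*

1. *There are ensembles $g^{(1)},\dots,g^{(k)}$, each with $(2M/\eta)^{O(1)}\log|\Lambda|$ rules, such that $f(x)=\operatorname{argmax}_rg^{(r)}(x)$ for every $x$.*
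2. *For $0<\varepsilon\le1/2$, one decision tree of depth $O(\log^{16}(M/\eta\varepsilon))$ agrees with $f$ on at least a $1-\varepsilon$ fraction of $\Lambda$.*

**Proof:** By Lemma 2, $\sum_rN(f^{(r)})\le M/\eta$. Apply Theorem 1 with relative error $\eta/(10M)$. It gives ensembles $e^{(r)}$ such that

$$\|f^{(r)}-e^{(r)}\|_\infty\le\tfrac1{10},\qquad\sum_rW(e^{(r)})\le W_0:=(10M/\eta)^{C+1}.\tag{9}$$

For the first part we sample, as Bruck and Smolensky [2] did for characters. Draw $T$ rules of $e^{(r)}$ independently, with probabilities proportional to the magnitudes of their coefficients. Multiply each by its sign and by $W(e^{(r)})$, and let $g^{(r)}$ be their average. By Hoeffding's inequality, $|g^{(r)}(x)-e^{(r)}(x)|>1/4$ has probability at most $2\exp(-T/32W_0^2)$. For $T=\lceil32W_0^2\ln(4|\Lambda|)\rceil$, some sample avoids this event at every $x$. Then $\|g^{(r)}-f^{(r)}\|_\infty<1/2$, as required.

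The second part also follows from (9). Its proof is in the appendix. ■

### 5.4 Spectra with Few Coefficients

Park and Kargupta measure a spectrum by its number of coefficients. If the number of non-zero coefficients is small under many codings, no approximation is needed.

**Theorem 3** *Suppose all $\lambda_i\ge4$.*

1. *If $f:\Lambda\to\mathbb R$ has at most $m$ non-zero coefficients for an $\eta$ fraction of codings, then $f$ is exactly a sum of at most $m$ trees, each with $(m/\eta)^{O(1)}$ leaves.*
2. *If every class indicator of a classifier satisfies this hypothesis, then the classifier is exactly one tree of depth $O(\log^3(2m/\eta))$.*

**Proof:** Average (4) over $a$, and use (2) and Bernoulli's inequality. For $g$ with sum zero, this gives

$$N(g)^2\ge\Big(1+\frac{c\lambda}2\Big)\frac{\|g\|^2}\lambda\ge\lambda^{c/2}\,\frac{\|g\|^2}\lambda .$$

Applying Lemma 5 to one feature after another, we obtain $N(f_S)^2\ge|\Lambda_S|^{c/2}\,\mathbb E_xf_S(x)^2$.

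For an $\eta$ fraction of codings, the Cauchy–Schwarz inequality and Parseval's identity give $\|f_S\|_\kappa^2\le m\,\mathbb E_xf_S^2$. Hence $N(f_S)^2\le m\eta^{-2}\,\mathbb E_xf_S^2$. It follows that

$$|\Lambda_S|\le(m/\eta^2)^{2/c}\quad\text{whenever }f_S\ne0 .$$

There are at most $m$ non-zero components. Each is computed by the complete tree on its set $S$. This proves the first part.

For the second part, every component of every class indicator involves at most $d=O(\log(2m/\eta))$ features. This remains true after fixing features. We adapt the construction of Midrijānis [9]. At a node where the classifier is not constant, choose a non-zero component of a restricted class indicator with $|S|$ as large as possible. Split on all of $S$.

The chosen component survives every assignment to the features outside $S$, since the other components of that indicator then depend on proper subsets of $S$. So the class of any point $x$ at this node can be changed by altering features in $S$ alone.

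If $x$ passes through $n$ such rounds, it has $n$ class-changing alterations on disjoint sets of features. Let $z\in\{0,1\}^n$ select which alterations are made. The indicator of the class of $x$ has degree at most $d$ in $z$, and it changes at all $n$ neighbors of $z=0$. By Fact 1, $n\le6d^2$. The depth is thus at most $6d^3$. ■

## 6 Limits of the Converse

This section tests the hypotheses and conclusions on explicit functions. We use the following observation. If $\|f-g\|_\infty\le\delta$, then every non-zero $\mu:\Lambda\to\mathbb R$ satisfies

$$W(g)\ge\frac{\sum_xf(x)\mu(x)-\delta\sum_x|\mu(x)|}{\max_{\mathbf h}\left|\sum_{x\in\mathbf h}\mu(x)\right|}.\tag{10}$$

Indeed, $\sum_xg(x)\mu(x)$ is at least the numerator and at most $W(g)$ times the denominator.

### 6.1 The Hypotheses

**One coding is not enough, and neither are three values.** On $\mathbb Z_\lambda^\ell$, let $f$ indicate $\sum_ix_i=0$. It has norm one under the identity coding. The function $\mu=f-1/\lambda$ sums to zero on every schema with a free feature, so the denominator of (10) is at most one. Also $\sum f\mu=\frac12\sum|\mu|=(\lambda-1)\lambda^{\ell-2}$. Error $1/3$ therefore requires weight at least $\lambda^{\ell-2}/3$.

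For $\lambda\in\{2,3\}$, every permutation of $\mathbb Z_\lambda$ is affine. The function $f$ then has norm one, and exactly $\lambda$ non-zero coefficients, under *every* coding.

**The cyclic basis matters.** Let $\lambda=2^q\ge4$. Code the symbols by bit strings and use the Walsh basis, as in the appendix of [12]. Let $f$ indicate that every $x_i$ lies in a fixed pair $\{a,a'\}$. Any two elements of $\mathbb F_2^q$ form a coset, so $f$ has Walsh norm one under every coding.

Suppose an ensemble of weight $W$ approximates $f$ within $1/10$, and put $t=\lceil\log_2(10W)\rceil$. Choose $u_i\in\{a,a'\}$ and $v_i\notin\{a,a'\}$ uniformly and independently. A rule of order above $t$ meets the box $\prod_i\{u_i,v_i\}$ with probability at most $2^{-t}$. For some box, such rules have total weight at most $1/10$. On that box, $f$ is the AND of $\ell$ bits and is within $1/5$ of a polynomial of degree $t$. Fact 1 gives $\ell\le6t^2$, so $W=2^{\Omega(\sqrt\ell)}$.

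### 6.2 The Conclusions

The remaining examples have four values per feature.

**The weight must grow polynomially in $1/\varepsilon$.** The atom $f=\prod_i\rho_a(x_i)$ has $N(f)=1$. Take $\mu=\prod_i\frac12(1_a-1_b)(x_i)$ with $b\ne a$. By (10), error $\varepsilon=\frac12(2/3)^\ell$ requires weight at least $\frac12(4/3)^\ell=\Omega(\varepsilon^{-0.7})$. In particular, $W(f)$ is not bounded by any function of $N(f)$.

**At constant error, the exponent of $N(f)$ is at least six.** Let $u$ take the values $1,1,-1,-1$, and put $f=\prod_iu(x_i)$. The norm of $u$ is $1$ for one third of the codings and $\sqrt2$ for the rest. Thus $N(f)=(3/(1+\sqrt2))^\ell$. Taking $\mu=f$ in (10) shows that error $1/2$ requires weight at least $4^\ell/2\ge N(f)^6/2$.

**The single tree in Theorem 2 cannot be exact.** We adapt the sink function of Chattopadhyay, Mande and Sherif [4]. The features are the edges of a complete graph on $n\ge2$ vertices. Two of the four symbols of an edge are its endpoints. Let $f(x)=1$ if some vertex is the value of all its edges. This is a sum of $n$ disjoint rules, so $\|f\|_\kappa\le n$ for every coding.

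Consider a tree path of length less than $n/2$ that uses only endpoint symbols. Some vertex is untouched, so the path can be completed to an input with $f=1$. Giving all remaining edges non-endpoint symbols yields $f=0$. No such path ends at a leaf, so an exact tree has at least $2^{n/2}$ leaves.

## 7 Conclusions

The arbitrary coding of symbols can be used to tell tree structure from arithmetic structure. When every feature has at least four values, a spectral norm that is small under a noticeable fraction of codings forces the function to be uniformly close to an ensemble of small weight. The bound is polynomial and does not depend on the domain.

Several questions remain. Our exponent $C$ is of order $10^{12}$, and we have not tried to optimize it. We do not know whether a $0/1$-valued function has exact weight polynomial in $N(f)$. We also do not know whether a few fixed codings can replace the random one, or whether the ensemble can be found efficiently from the spectrum.

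## Appendix: A Single Tree of Polylogarithmic Depth

We prove the second part of Theorem 2. The argument combines random restrictions that remove long rules (see [3]) with Nisan's construction of certificates from sensitive blocks [10]. Smyth [16] gave an earlier way to turn approximate certificates into a tree.

Pool the rules of all the ensembles $e^{(r)}$ in (9). Their total weight is at most $W_0$. For an integer $t\ge1$, put

$$s=6t^2,\qquad K=48s^3t^2,\qquad\delta=10W_02^{-t}.$$

Since $K=O(t^8)$, we can choose $t=O(\log(W_0/\varepsilon))$ so that

$$24(K+1)\,\delta\le\varepsilon^2.\tag{11}$$

Call a rule *long* if its order exceeds $2st$. Call it *near* $x$ if $x$ violates at most $st$ of its fixed features. A point is *regular* if the long rules near it have total weight at most $1/10$.

Let $Z$ be the number of fixed features of a long rule of order $n$ that a uniform point matches. Then $\mathbb E3^Z\le(3/2)^n$, and nearness requires $Z>n/2$. So the rule is near the point with probability at most $(3/4)^{n/2}\le2^{-t}$. By Markov's inequality, at most a $\delta$ fraction of points are irregular.

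A *block* at $x$ is a set $B$ of at most $s$ features such that some point of another class differs from $x$ exactly on $B$. For regular $x$, fix a maximal family of disjoint blocks, with one such witness for each, and let $P(x)$ be their union. For irregular $x$, put $P(x)=\emptyset$.

**Lemma 8** $|P(x)|\le K$ *for every $x$.*

**Proof:** Let $x$ be regular, with $m$ blocks in its family. Keep each block independently with probability $1/2$, and call the kept set $J$. For $z\in\{0,1\}^J$, let $x^z$ be $x$ with the witness values substituted on the blocks selected by $z$.

A rule that is not near $x$ can hold at some $x^z$ only if more than $t$ specified blocks are kept. This has probability at most $2^{-t}$. So with probability at least $1-\delta>1/2$, the rules that are not near $x$ but hold at some $x^z$ have total weight at most $1/10$. With probability at least $1/2$, we have $|J|\ge m/2$. Fix $J$ with both properties.

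Let $r=f(x)$. Delete from $e^{(r)}$ all rules that are long or not near $x$. What remains is a polynomial in $z$ of degree at most $2st$, and it is within $3/10$ of $f^{(r)}(x^z)$. Every neighbor of $z=0$ has a class other than $r$. Fact 1 gives $m/2\le6(2st)^2$, so $|P(x)|\le ms\le K$. ■

The *box* of a pair $(x,y)$ is $\prod_i\{x_i,y_i\}$. Consider the rules that meet this box and fix more than $t$ of the features on which $x$ and $y$ differ. Call the pair *regular* if these rules have total weight at most $1/10$ and both points are regular.

Suppose $x$ and $y$ are independent uniform points of a schema $\mathbf h$. A rule of this kind must fix more than $t$ features that are free in $\mathbf h$. Any rule that fixes so many free features meets the box with probability at most $2^{-t}$. The condition on the box therefore fails with probability at most $\delta$.

**Lemma 9** *If $(x,y)$ is regular and $f(x)\ne f(y)$, then some $i\in P(x)\cap P(y)$ has $x_i\ne y_i$.*

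**Proof:** View the box as a Boolean cube. On it, every class indicator is within $1/5$ of a polynomial of degree at most $t$. By Fact 1, each indicator changes at no more than $s$ neighbors of any point.

Suppose the conclusion fails. Then some point $u$ of the box agrees with $x$ on $P(x)$ and with $y$ on $P(y)$. By symmetry, assume $f(u)\ne f(x)$. In the box of $(x,u)$, choose a point $v$ with $f(v)\ne f(x)$ that differs from $x$ on as few features as possible. Restoring any one of these features returns the class to $f(x)$, so there are at most $s$ of them. They form a block at $x$ disjoint from $P(x)$, which contradicts maximality. ■

**Proof of Theorem 2, part 2:** Grow a random tree in $K+1$ rounds, starting from one open leaf. In each round, treat every open leaf $\mathbf h$ as follows.

1. If two independent uniform points of $\mathbf h$ have different classes with probability less than $\varepsilon/2$, close the leaf and give it its most frequent class.
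2. Otherwise, draw such a pair $(y,y')$ conditioned on $f(y)\ne f(y')$. Split on all features of $P(y)\cup P(y')$ that are free in $\mathbf h$. The resulting leaves stay open.

Label the leaves that remain open arbitrarily. By Lemma 8, the depth is at most $2K(K+1)=O(t^{16})$.

A closed leaf with class frequencies $q_r$ has error $1-\max_rq_r\le1-\sum_rq_r^2<\varepsilon/2$. It remains to bound the probability that a uniform point $x$, independent of the tree, ends at an open leaf.

In each round along the path of such a point, one of $y,y'$ has a class different from that of $x$. If both $(x,y)$ and $(x,y')$ are regular, Lemma 9 gives a feature of $P(x)$ on which $x$ differs from that sample. This feature was free at the leaf, and the round fixes it. Since $|P(x)|\le K$, this cannot happen in all $K+1$ rounds. So some round has an irregular pair.

Fix a round, and suppose first that $y$ is drawn uniformly from the current leaf of $x$, whether open or closed. Then $x$ and $y$ are each uniform on $\Lambda$, and they are independent given the leaf. The pair is irregular with probability at most $3\delta$. At a leaf treated by step 2, the conditioning multiplies probabilities by at most $2/\varepsilon$. The same holds for $y'$. By (11), $x$ ends at an open leaf with probability at most

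$$(K+1)\cdot2\cdot\frac2\varepsilon\cdot3\delta\le\frac\varepsilon2 .$$

The expected error of the tree is thus at most $\varepsilon$, so some outcome has error at most $\varepsilon$. Finally, $t=O(\log(M/\eta\varepsilon))$, which gives the stated depth. ■
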